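\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ep}{\varepsilon}
\newcommand{\tW}{\widetilde W}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\begin{frontmatter}

\title{A Finite-Sample Wilks Inequality for Data Fusion by Robust Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the product of a parametric likelihood and the empirical likelihoods of auxiliary samples that share its median. Nothing else is assumed about the auxiliary populations. If the parametric family has monotone likelihood ratio, a continuity-corrected likelihood ratio statistic satisfies $P(\tW\ge c)\le 2e^{-c/2}$ for any number of samples of any sizes. The one-sided bound $e^{-c/2}$ is sharp for every $c$. The tail probabilities of the fused estimator are at most the two-point testing errors, up to an explicit remainder. For regular parametric families of any dimension, we also approximate the distributions of the estimator and the statistic uniformly over the auxiliary populations, whose number may diverge. The known normal and chi-squared limits are a special case. In the worst case, the usual 95\% confidence set has limiting coverage of about 71\%.
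\end{abstract}

\begin{keyword}
Common median; Data fusion; Empirical likelihood; Maximal inequality; Wilks' theorem
\end{keyword}
\end{frontmatter}

\section{Introduction}

A small study can often be supplemented by measurements from other laboratories or instruments. These measurements may be centered correctly while their distributions are otherwise unknown. Wang, Wu, Fu and Wang (2012), henceforth WWFW, multiplied the likelihood of the primary sample by the empirical likelihood of an auxiliary sample, and used a median constraint for robustness. Their theory is local and asymptotic. For the median, it requires a fixed auxiliary distribution function with a positive derivative at the center. In this article we remove these restrictions.

To see what is at stake, imagine that $K$ laboratories measure the same quantity and that one of them, we do not know which, is far more precise than the rest. A pooled sign test is exact, but it dilutes the signal of the good laboratory by a factor of order $\sqrt K$. The sum of the squared sign statistics can also be calibrated exactly, but its critical value grows with $K$. The fused likelihood ratio finds the good laboratory by itself, because the other likelihoods are nearly flat. However, its null distribution depends on $K$ unknown distribution functions. It is not obvious that one critical value can serve for all of them and all $K$.

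Empirical likelihood is due to Owen (1988), and Qin and Lawless (1994) developed it for estimating equations. Qin (2000) and Hjort, McKeague and Van Keilegom (2018) proved Wilks theorems for its combinations with a parametric likelihood. Molanes Lopez, Van Keilegom and Veraverbeke (2009) and Parente and Smith (2011) allowed discontinuous estimating functions with smooth expectations. Liang and Chen (2023) proved consistency of the global maximizer for Lipschitz estimating functions.

Closest to our aim is the work of Andrews and Mikusheva (2016). They left the expectation of the estimating function unrestricted and obtained uniform asymptotic size, for a fixed number of equations, from simulated conditional critical values. They remarked that least favorable critical values are typically unknown in such problems. Chernozhukov, Hansen and Jansson (2009) obtained exact tests of quantile restrictions from a quadratic form in the signs at the null value, whose critical value grows with the number of restrictions. Chen (2010) gave finite-sample bounds for parametric likelihood ratios under a monotone likelihood ratio assumption.

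Our main result is a finite-sample tail bound for the fused likelihood ratio that depends on neither the number, the sizes, nor the distributions of the auxiliary samples. We know of no earlier bound of this kind. The proof represents the sign counts as death processes and reverses them in time. It then uses the telescoping argument familiar from the demimartingale inequalities of Newman and Wright (1982). The same tool gives a finite-sample error bound for the estimator and a limit theorem that needs no regularity of the auxiliary populations. For the median constraint, these results strengthen all three theorems of WWFW.

Section 2 describes the method and states the theorems. Section 3 evaluates the bounds, and Section 4 discusses their scope. The proofs are in the Appendix.

\section{Methodology}

Let $X_1,\ldots,X_{n_0}$ be i.i.d.\ with density $f(x,\theta_0)$, where $\theta_0\in\Theta\subset\mathbb R^p$. Write $\ell_0(\theta)$ for their log-likelihood, $m(\theta)$ for the median of $f(\cdot,\theta)$, and $\mu_0=m(\theta_0)$. For $k=1,\ldots,K$, let $Y_{k1},\ldots,Y_{kn_k}$ be i.i.d.\ with distribution function $F_k$. The samples are independent, $n_0\ge0$ and $n_k\ge1$. Put
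\[
N_k(\mu)=\#\{i:Y_{ki}\le\mu\},\qquad v_k(\mu)=\sqrt{n_k}\,\{2F_k(\mu)-1\},\qquad \ep=\sum_{k=1}^K\frac1{n_k},
\]
and $v=(v_1,\ldots,v_K)^T$.

The empirical likelihood ratio of sample $k$ for the estimating function $\mathbf 1(y\le\mu)-1/2$ is $R_{n_k}(N_k(\mu))$, where
\[
R_n(j)=\frac{(n/2)^n}{j^j(n-j)^{n-j}}\quad(0<j<n),\qquad R_n(0)=R_n(n)=0 .
\]
The fused log-likelihood, which for $K=1$ is that of WWFW, is
\[
\ell(\theta)=\ell_0(\theta)+\sum_{k=1}^K\log R_{n_k}\{N_k(m(\theta))\}.
\]
Its supremum need not be attained, so we let $\hat\theta$ be any statistic with $\ell(\hat\theta)\ge\sup_\Theta\ell-\eta$ for a tolerance $\eta\ge0$. Let $W=2\{\sup_\Theta\ell-\ell(\theta_0)\}$, with $W=\infty$ if $\ell(\theta_0)=-\infty$.

The last event has probability tending to one when many small samples are combined. A bound valid for all sample sizes therefore requires a correction. For $0<a,b<n$ we have $\log\{R_n(b)/R_n(a)\}=\int_a^b\log\{(n-x)/x\}\,dx$. We replace the integral by a Riemann sum and define, for all integers $0\le a,b\le n$,
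\[
\rho_n(a,b)=\prod_{j=a+1}^{b}\frac{n-j}{j}\quad(b\ge a),\qquad
\rho_n(a,b)=\prod_{j=b}^{a-1}\frac{j}{n-j}\quad(b\le a).
\]
Empty products equal one, and $\rho_n(a,b)=\rho_n(n-a,n-b)$. For $a\le b<n$, $\rho_n(a,b)=\binom{n-1}{b}/\binom{n-1}{a}$, which is the ratio of the substitution likelihoods of Jeffreys (1961) with $n-1$ in place of $n$. The corrected statistic is
\[
\tW(\theta_0)=2\sup_{\theta\in\Theta}\log\Lambda(\theta,\theta_0),
\]
where
\[
\Lambda(\theta,\theta_0)=e^{\ell_0(\theta)-\ell_0(\theta_0)}\prod_{k=1}^K\rho_{n_k}\{N_k(m(\theta_0)),N_k(m(\theta))\}.
\]
We write $\tW$ for its value at the true parameter. When $p=1$, subscripts $+$ and $-$ on $W$ and $\tW$ restrict the supremum to $\theta\ge\theta_0$ and $\theta\le\theta_0$.

We use the following conditions. Only the first concerns the auxiliary populations, and it says that the estimating equation is unbiased.
\begin{description}
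\item[(C1)] $F_k(\mu_0)=1/2$ for every $k$.
\item[(C2)] $\Theta$ is an interval of $\mathbb R$. The densities have a common support and are continuous in $\theta$, and $f(x,\theta')/f(x,\theta)$ is nondecreasing in $x$ for $\theta'>\theta$. The function $m$ is continuous and nondecreasing.
\item[(C3)] $\theta_0$ is interior and the Fisher information $I(\theta_0)$ is positive definite. With $u=\sqrt{n_0}\,I(\theta_0)^{1/2}(\theta-\theta_0)$, there are functions $\xi$ of the primary sample with $\xi\to_dN(0,I_p)$ as $n_0\to\infty$, and
\begin{gather*}
\sup_{\|u\|\le r}\big|\ell_0(\theta)-\ell_0(\theta_0)-\xi^Tu+\|u\|^2/2\big|=o_p(1)\quad\text{for every }r,\\
\lim_{r\to\infty}\limsup_{n_0\to\infty}P\Big\{\sup_{\|u\|>r}\ell_0(\theta)\ge\ell_0(\theta_0)-t\Big\}=0\quad\text{for every }t .
\end{gather*}
\end{description}
Condition (C2) holds for every location family with a positive log-concave density. Condition (C3) is the usual quadratic expansion with a separated maximum. It holds, for instance, in the normal model with unknown mean and variance.

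We begin with the accuracy of $\hat\theta$. Let $F_k^\theta$ put mass $1/2$ on each of $(-\infty,m(\theta)]$ and $(m(\theta),\infty)$, with the same conditional laws as $F_k$. On a side where $F_k$ has no mass, any conditional law may be used. Let $Q_\theta$ be the law of the data under $f(\cdot,\theta),F_1^\theta,\ldots,F_K^\theta$. It satisfies (C1) with true value $\theta$. Let $\beta(\theta)$ be the smallest sum of the two error probabilities of a test of the true law $P$ against $Q_\theta$. Finally, put
\[
D(\theta)=n_0h^2(\theta)+\tfrac18\|v(m(\theta))\|^2,\qquad h^2(\theta)=1-\int\sqrt{f(\cdot,\theta)f(\cdot,\theta_0)} .
\]

\begin{thm}\label{t1}
Assume (C1) and (C2). For all $K$, all sample sizes and all $\theta_1>\theta_0$,
\[
P(\hat\theta\ge\theta_1)\le e^{\eta}\{\beta(\theta_1)+6\sqrt\ep\},\qquad \beta(\theta_1)\le e^{-D(\theta_1)} .
\]
The same bounds hold for $P(\hat\theta\le\theta_1)$ when $\theta_1<\theta_0$.
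\end{thm}

By the definition of $\beta$, every estimator errs by at least $|\theta_1-\theta_0|/2$ with probability at least $\beta(\theta_1)/2$ under one of $P$ and $Q_{\theta_1}$. For small $\eta$ and $\ep$, the global maximizer thus attains Le Cam's two-point bound up to these factors of two, whatever the auxiliary populations. See Compton and Valiant (2025) for the attainability of this benchmark in other location problems.

The next theorem gives the distribution of $\hat\theta$. Define
\[
\gamma(\theta)=\begin{pmatrix}\sqrt{n_0}\,I(\theta_0)^{1/2}(\theta-\theta_0)\\ v(m(\theta))\end{pmatrix}\in\mathbb R^{p+K}.
\]
Let $\Gamma$ be the closure of $\gamma(\Theta)$. Let $\Pi(z)$ be the point of $\Gamma$ nearest to $z$, which is unique for almost every $z$.

\begin{thm}\label{t2}
Assume (C1) and (C3). Let $K$, the $n_k$ and the $F_k$ vary in any way such that $n_0\to\infty$ and $\ep\to0$, and let $\eta\to0$. Then there are vectors $Z\sim N(0,I_{p+K})$, on enlarged probability spaces, such that
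\[
\|\gamma(\hat\theta)-\Pi(Z)\|=o_p(1),\qquad W=\|Z\|^2-\|Z-\Pi(Z)\|^2+o_p(1),
\]
and $\tW=W+o_p(1)$.

In particular, suppose that $K$ and the $F_k$ are fixed, that $F_k'(\mu_0)$ and the derivative $\dot m$ of $m$ at $\theta_0$ exist, and that $n_k/n\to b_k$ with $b_0>0$, where $n=\sum_{k=0}^Kn_k$. Then $\sqrt n(\hat\theta-\theta_0)\to_dN(0,S^{-1})$ and $W\to_d\chi^2_p$, where
\[
S=b_0I(\theta_0)+4\sum_{k=1}^Kb_kF_k'(\mu_0)^2\,\dot m\dot m^T .
\]
\end{thm}

The sequence of populations is arbitrary, so the first part is uniform over them. Projection limits go back to Chernoff (1954). Limits involving a nonlinear mean function appear in Knight (1998) and Stock and Wright (2000), in fixed dimension.

For $K=1$, $S^{-1}$ is the covariance matrix in Theorem 2 of WWFW, provided their $E(\partial g/\partial\theta^T)$ is read as the derivative of $Eg$. This reading is needed because the derivative of the indicator itself vanishes almost surely. The limit in their Theorem 3 differs from $\chi_p^2$ by a cross term, which arises because their expansion omits the mixed derivative in $\theta$ and the Lagrange multiplier.

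We now state the main result.

\begin{thm}\label{t3}
Assume (C1), and in (a)--(c) also (C2). The following hold for all $K$, all sample sizes and all $c>0$.
\begin{description}
\item[(a)] $P(\tW_\pm\ge c)\le e^{-c/2}$, and hence
\[
P(\tW\ge c)\le2e^{-c/2}.
\]
Thus $C_\alpha=\{\theta:\tW(\theta)<2\log(2/\alpha)\}$ contains $\theta_0$ with probability at least $1-\alpha$.
\item[(b)] There is an absolute constant $C$ such that, for every $\theta_1\in\Theta$,
\[
P(\theta_1\in C_\alpha)\le\sqrt{2/\alpha}\;e^{-D(\theta_1)/2+C\ep}+\sqrt\ep .
\]
\item[(c)] The uncorrected statistic satisfies $P(W\ge c)\le2e^{-c/2}+4\sqrt\ep$.
\item[(d)] In any parametric model, $\tW$ is stochastically no larger than $W_0+\chi^2_2+2\log2$. Here $W_0=2\{\sup_\Theta\ell_0-\ell_0(\theta_0)\}$, and the $\chi_2^2$ variable is independent of $W_0$.
\end{description}
\end{thm}

Part (b) shows that, for small $\ep$, false values are rejected on the scale $D$ of Theorem \ref{t1}, with no further dependence on $K$. The last theorem shows how little room there is in (a) and (c).

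\begin{thm}\label{t4}
Let the primary model be $N(\theta,1)$, and let $n_0\to\infty$, $K\to\infty$ and $\ep\to0$. There are distributions $F_k$, varying along the sequence, with smooth positive densities symmetric about $\theta_0$, such that for every $c>0$,
\[
P(\tW_+\ge c)\to e^{-c/2},\qquad P(\tW\ge c)\to2\sum_{j\ge1}(-1)^{j-1}e^{-j^2c/2}.
\]
The same limits hold for $W_+$ and $W$.
\end{thm}

So the one-sided bound cannot be improved at any $c$. The supremum of $P(\theta_0\notin C_\alpha)$ over all designs and populations lies between $\alpha-\alpha^4/8$ and $\alpha$. The limits come from Brownian motion with linear drift, as in threshold regression (Hansen, 2000). Here the two sides are driven by the same motion, so that $\sqrt W/2$ has Kolmogorov's distribution in the limit.

\section{Numerical Illustration}

Table \ref{tab} evaluates the formulas above; no simulation is involved. Under (C2) and $\ep\to0$, the worst limiting coverage of the $\chi^2_1$ calibration lies between the third and fourth columns. The last column is the square root of the ratio of the two cut-offs. It is the price in length of the distribution-free guarantee when the log-likelihood is quadratic.

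\begin{table}[h]
\centering\footnotesize
\caption{The $\chi^2_1$ calibration and the distribution-free calibration.}\label{tab}
\begin{tabular}{cccccc}
\hline\hline
$1-\alpha$ & $\chi_1^2$ cut-off & Coverage bound, & Coverage in & $2\log(2/\alpha)$ & Length\\
 & & Theorem \ref{t3}(c) & Theorem \ref{t4} & & ratio\\
\hline
0.80 & 1.642 & 0.120 & 0.194 & 4.605 & 1.67\\
0.90 & 2.706 & 0.483 & 0.492 & 5.991 & 1.49\\
0.95 & 3.841 & 0.707 & 0.708 & 7.378 & 1.39\\
0.99 & 6.635 & 0.928 & 0.928 & 10.597 & 1.26\\
\hline\hline
\end{tabular}
\end{table}

\section{Discussions}

Under (C2), a common median is enough to calibrate the fused likelihood ratio, and the cut-off $7.38$ gives at least 95\% coverage however many samples are combined. Theorem \ref{t3}(a) extends, with the same proof, to quantile constraints $F_k(\mu_0)=\tau_k\in(0,1)$. One multiplies $\rho_{n_k}(a,b)$ by $\{\tau_k/(1-\tau_k)\}^{b-a}$.

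Our proofs use the indicator form of the constraint. They do not cover the smoothed constraint or the general estimating functions that WWFW also consider. Sharpness is proved as $K\to\infty$, and we have not determined the best cut-off for a fixed $K$. With a few large samples from regular populations, the $\chi^2$ calibration and the conditional test of Andrews and Mikusheva (2016) give asymptotically shorter intervals.

\section*{Appendix: Proofs}

\subsection*{Preliminary lemmas}

A \emph{death process} $M(s)$, $0\le s\le\infty$, counts the survivors among $M(0)$ individuals with independent standard exponential lifetimes. Write $Y_{ki}=F_k^{-1}(U_{ki})$ with uniform $U_{ki}$, and put $M_k(s)=\#\{i:1-U_{ki}<e^{-s}/2\}$. These are independent death processes with $M_k(0)\sim\Bin(n_k,1/2)$. By (C1),
\begin{equation}\label{rep}
n_k-N_k(\mu)=M_k(s_k(\mu)),\quad s_k(\mu)=-\log[2\{1-F_k(\mu)\}],\quad\mu\ge\mu_0 .
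\end{equation}
The function $s_k$ is nondecreasing and $s_k(\mu_0)=0$. For $\mu\le\mu_0$, $N_k(\mu)$ is in the same way a death process observed at time $-\log\{2F_k(\mu)\}$. We therefore give all one-sided arguments on the right only. Under (C2), $\ell$ and $\Lambda(\cdot,\theta_0)$ are right-continuous, so their suprema over an interval may be taken over a fixed countable set.

Call a law $\nu$ on $\{0,\ldots,d\}$ \emph{admissible} if $H(j)=j\nu(j)$ is positive and log-concave on $\{1,\ldots,d\}$. Set $H(0)=H(d+1)=0$. For a death process with $M(0)\sim\nu$, define
\[
L(s)=H(M(s))/H(M(0)),\qquad\text{with }L\equiv1\text{ if }M(0)=0 .
\]

\begin{lem}\label{l1}
Let $\nu$ be admissible.
\begin{description}
\item[(i)] $E\{L(t);M(t)=j\}\le\nu(j)$ for all $t$ and $j$.
\item[(ii)] Let $G=g(L(s_1),\ldots,L(s_r))$, where $s_1\le\cdots\le s_r$ and $g$ is measurable, $[0,1]$-valued and nonincreasing in each argument. Then $\phi(t)=E\{L(t)G\}$ is nonincreasing on $[s_r,\infty]$.
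\end{description}
\end{lem}

\noindent\emph{Proof.} Since $L(\infty)=\mathbf 1\{M(0)=0\}\le L(t)$, only finite times need attention.

Let $V_j$ be a Yule process started from $j$, in which each individual gives birth at rate one. With $q=e^{-t}$ and $a\ge b\ge1$, the death and Yule transition probabilities are
\[
p_t(a,b)=\binom abq^b(1-q)^{a-b},\qquad y_t(b,a)=\binom{a-1}{b-1}q^b(1-q)^{a-b}.
\]
Hence $p_t(a,b)/a=y_t(b,a)/b$. Apply this identity to the successive transitions between the times $0,s_1,\ldots,s_r,t$, and use $\nu(a)/H(a)=1/a$. For $1\le j\le d$ we obtain
\begin{align}
\psi(j)&:=jE\Big\{\frac{G}{H(M(0))};\,M(t)=j\Big\}\nonumber\\
&\phantom{:}=E\Big[g\Big(\Big\{\frac{H(V_j(t-s_i))}{H(V_j(t))}\Big\}_{i\le r}\Big);\,V_j(t)\le d\Big].\label{rev}
\end{align}
Taking $g=1$ gives $E\{L(t);M(t)=j\}=\nu(j)P\{V_j(t)\le d\}$. This proves (i) for $j\ge1$. For $j=0$, (i) is an equality.

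For (ii), put $\psi(d+1)=0$ and let $j^*$ maximize $H$. We claim that
\begin{equation}\label{claim}
\psi(j')\le\psi(j)\quad\text{whenever } j'\ge\max(j,j^*).
\end{equation}
Realize $V_{j'}$ as $V_j$ plus an independent Yule process started from $j'-j$. Suppose $V_{j'}(t)\le d$, so that also $V_j(t)\le d$. Fix $i$. Let $a=V_j(t-s_i)$ and $b=V_j(t)$, and define $a',b'$ likewise from $V_{j'}$. Then $a'\ge\max(a,j^*)$ and $b'-a'\ge b-a\ge0$. Therefore
\[
\frac{H(a')}{H(b')}\ge\frac{H(a')}{H(a'+b-a)}\ge\frac{H(a)}{H(b)} .
\]
The first inequality holds because $H$ is nonincreasing beyond $j^*$, and the second by log-concavity. Since $g$ is nonnegative and nonincreasing, (\ref{claim}) follows from (\ref{rev}).

By the Markov property, $\phi$ is a polynomial in $e^{-t}$ on $[s_r,\infty)$. The process jumps from $j$ to $j-1$ at rate $j$, so
\begin{align*}
\phi'(t)&=\sum_{j=1}^{d+1}\psi(j)\{H(j-1)-H(j)\}\\
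&=\sum_{j=1}^{d+1}\{\psi(j)-\psi(j^*)\}\{H(j-1)-H(j)\},
\end{align*}
where we used $H(0)=H(d+1)$. By (\ref{claim}), the first factor is nonnegative for $j\le j^*$ and nonpositive for $j>j^*$. The second factor has the opposite signs. Hence $\phi'(t)\le0$. \hfill$\square$

\begin{lem}\label{l2}
Assume (C2). Let $L_1,\ldots,L_K$ arise from death processes with admissible initial laws, independent of each other and of the primary sample. Put
\[
\cL(\theta)=e^{\ell_0(\theta)-\ell_0(\theta_0)}\prod_{k=1}^KL_k\{s_k(m(\theta))\}.
\]
Then for $\theta_1\ge\theta_0$ and $\lambda>0$, with the supremum over any countable set,
\[
P\Big\{\sup_{\theta\ge\theta_1}\cL(\theta)\ge\lambda\Big\}\le E\min\{1,\cL(\theta_1)/\lambda\}.
\]
\end{lem}

\noindent\emph{Proof.} Take $\theta_1<\cdots<\theta_J$ and let $B_j=\{\cL(\theta_i)<\lambda\text{ for all }i\le j\}$. We first show that
\begin{equation}\label{demi}
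E\{\cL(\theta_{j+1});B_j\}\le E\{\cL(\theta_j);B_j\}.
\end{equation}
Change $\theta_{j+1}$ to $\theta_j$ in one factor at a time, conditioning on all the other samples. For the factor $L_k$, the indicator of $B_j$ is a nonincreasing function of $L_k\{s_k(m(\theta_i))\}$, $i\le j$. By Lemma \ref{l1}(ii), the change cannot lower the expectation.

For the parametric factor, we must compare the conditional probabilities of $B_j$ when the $X$'s are drawn under $\theta_{j+1}$ and under $\theta_j$. By (C2), the indicator of $B_j$ is nonincreasing in each $X_i$, and $f(\cdot,\theta)$ is stochastically increasing in $\theta$. So again the change cannot lower the expectation, and (\ref{demi}) holds.

Since $\cL(\theta_{j+1})\ge\lambda$ on $B_j\setminus B_{j+1}$, (\ref{demi}) gives
\[
\lambda P(B_j\setminus B_{j+1})\le E\{\cL(\theta_j);B_j\}-E\{\cL(\theta_{j+1});B_{j+1}\}.
\]
Summing over $j$,
\[
P(B_J^c)\le P(B_1^c)+E\{\cL(\theta_1)/\lambda;B_1\}=E\min\{1,\cL(\theta_1)/\lambda\}.
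\]
Apply this with $\lambda'<\lambda$, let the finite sets increase, and then let $\lambda'\uparrow\lambda$. \hfill$\square$

\medskip
The affinity of two laws with densities $p,q$ is $A=\int\sqrt{pq}$. It is multiplicative over products, and the total variation distance is at most $\sqrt{1-A^2}$. For Bernoulli laws with means $1/2$ and $1/2+\Delta$,
\begin{equation}\label{bern}
A^2=\tfrac12\big(1+\sqrt{1-4\Delta^2}\big)\le e^{-\Delta^2}.
\end{equation}

\begin{lem}\label{l3}
Let $\nu_n(j)\propto R_n(j)/j$ on $\{1,\ldots,n-1\}$. If all $n_k\ge5$, the total variation distance between $\bigotimes_k\nu_{n_k}$ and $\bigotimes_k\Bin(n_k,1/2)$ is at most $2\sqrt\ep$.
\end{lem}

\noindent\emph{Proof.} It suffices to show that $A^2\ge1-4/n$ for one factor. Let $B\sim\Bin(n,1/2)$. By Robbins (1955), $j!=\sqrt{2\pi j}\,(j/e)^je^{r_j}$ with $1/(12j+1)<r_j<1/(12j)$. Hence $\nu_n(j)\propto P(B=j)w_j$, where for $0<j<n$,
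\[
w_j=\sqrt{\frac{n-j}{j}}\,e^{\delta_j},\quad 0<\delta_j=r_j+r_{n-j}-r_n<\frac{x_j}{3n},\quad x_j=\frac{n^2}{4j(n-j)} .
\]
Set $w_j=x_j=\delta_j=0$ for $j\in\{0,n\}$. Then $A^2=(E\sqrt{w_B})^2/Ew_B$. Pairing $j$ with $n-j$ gives $E\sqrt{w_B}\ge1-2^{1-n}$ and $Ew_B=E(\sqrt{x_B}\,e^{\delta_B})$.

Using $1/j\le1/(j+1)+3/\{(j+1)(j+2)\}$, we find
\[
Ex_B=\frac n2E(B^{-1};0<B<n)\le\frac n{n+1}+\frac{6n}{(n+1)(n+2)}\le1+\frac5n\le2 .
\]
Also $2\delta_j\le5/24$, so $e^{2\delta_j}\le1+9\delta_j/4\le1+3x_j/(4n)$. By the Cauchy--Schwarz inequality,
\[
Ew_B\le\{(1+5/n)(1+3/(2n))\}^{1/2}\le e^{13/(4n)}.
\]
Thus $A^2\ge1-2^{2-n}-13/(4n)\ge1-4/n$. \hfill$\square$

\subsection*{Proof of Theorem \ref{t1}}

We may assume that all $n_k\ge5$, since otherwise $2\sqrt\ep\ge1$ and the probability bounds are trivial. Let $P^*$ be the law under which the $M_k(0)$ are independent with laws $\nu_{n_k}$, and the conditional law of the data given these counts is unchanged. By Lemma \ref{l3}, $P$ and $P^*$ differ by at most $2\sqrt\ep$ on any event.

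The law $\nu_n$ is admissible, with $d=n-1$ and $H\propto R_n$. Since $R_n(j)=R_n(n-j)$, (\ref{rep}) shows that under $P^*$ Lemma \ref{l2} applies to $\cL(\theta)=e^{\ell(\theta)-\ell(\theta_0)}$. Taking $\theta_1=\theta_0$ there, we record for later use that
\begin{equation}\label{Wplus}
P(W_+\ge c)\le e^{-c/2}+2\sqrt\ep .
\end{equation}

Now fix $\theta_1>\theta_0$. Let $T$ consist of the primary sample and the counts $M_k\{s_k(m(\theta_1))\}$. The data have the same conditional law given $T$ under $P$ and $Q_{\theta_1}$. Hence there is a set $O$ with
\[
\beta(\theta_1)=P(T\in O)+Q_{\theta_1}(T\notin O).
\]
Moreover, $\beta(\theta_1)$ is at most the affinity of the two laws of $T$. By (\ref{bern}), this is at most $e^{-D(\theta_1)}$, for any sample sizes.

By Lemma \ref{l1}(i) and independence, the measure $E^*\{\cL(\theta_1);T\in\cdot\}$ is bounded above by $f(\cdot,\theta_1)^{\otimes n_0}\otimes\bigotimes_k\nu_{n_k}$. By Lemma \ref{l3}, the latter is within $2\sqrt\ep$ of the law of $T$ under $Q_{\theta_1}$. Therefore
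\[
E^*\min\{1,\cL(\theta_1)\}\le P^*(T\in O)+E^*\{\cL(\theta_1);T\notin O\}\le\beta(\theta_1)+4\sqrt\ep .
\]
Apply Lemma \ref{l2} with $\lambda=e^{-t}$, $t\ge0$, and return from $P^*$ to $P$. This yields
\begin{equation}\label{far}
P\Big\{\sup_{\theta\ge\theta_1}\ell(\theta)\ge\ell(\theta_0)-t\Big\}\le e^t\{\beta(\theta_1)+6\sqrt\ep\}.
\end{equation}
The theorem follows on taking $t=\eta$. \hfill$\square$

\subsection*{Proof of Theorem \ref{t2}}

\noindent\textbf{Step 1: coupling.} Let $\zeta_k=\{2M_k(0)-n_k\}/\sqrt{n_k}$. Tusn\'ady's inequality (Bretagnolle and Massart, 1989) couples $B\sim\Bin(n,1/2)$ with a standard normal $Z'$ so that $|B-n/2-\sqrt nZ'/2|\le1+Z'^2/8$. Apply it independently to each sample, and couple $\xi$ with a normal vector at distance $o_p(1)$. We obtain $Z\sim N(0,I_{p+K})$ with
\[
\|(\xi^T,\zeta^T)^T-Z\|=o_p(1)+O_p(\sqrt\ep).
\]
Put $\cG(x)=Z^Tx-\|x\|^2/2$.

\medskip\noindent\textbf{Step 2: local expansion.} We show that for fixed $r$,
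\begin{equation}\label{loc}
\sup_{\|\gamma(\theta)\|\le r}\big|\ell(\theta)-\ell(\theta_0)-\cG(\gamma(\theta))\big|=o_p(1).
\end{equation}
Let $J=\{\mu\ge\mu_0:\|v(\mu)\|\le r\}$ and $\bar v_k=\sup_Jv_k$. By monotonicity $\|\bar v\|\le r$, so $\sum_k\bar v_k/\sqrt{n_k}\le r\sqrt\ep$. On $J$, the quantities $q_k=e^{-s_k}=1-v_k/\sqrt{n_k}$ are eventually all at least $1/2$. Define
\[
\hat v_k=\frac{2\{M_k(0)-M_k(s_k)\}}{\sqrt{n_k}},\qquad T_k=\frac{2\{M_k(0)-M_k(s_k)/q_k\}}{\sqrt{n_k}} .
\]
Direct calculation gives
\begin{equation}\label{dec}
\hat v_k-v_k=q_kT_k+v_k\zeta_k/\sqrt{n_k}=T_k+v_k(\zeta_k-T_k)/\sqrt{n_k}.
\end{equation}
Given $\zeta$, the $T_k$ are independent, centered, right-continuous martingales in $\mu$. Their variances are $4M_k(0)(1-q_k)/(n_kq_k)\le8\bar v_k/\sqrt{n_k}$. With $T_k^*=\sup_J|T_k|$, Doob's inequality gives
\[
E\sum_kT_k^{*2}\le32r\sqrt\ep,\qquad E\sup_J\Big(\sum_k\zeta_kT_k\Big)^2\le32r\sqrt\ep .
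\]
Furthermore,
\[
E\max_k\frac{\zeta_k^2}{n_k}\le\ep,\qquad E\sum_k\frac{\bar v_k}{\sqrt{n_k}}|\zeta_k|(|\zeta_k|+T_k^*)=O(\sqrt\ep).
\]
The two forms of (\ref{dec}) now show that $\sup_J\|\hat v-v\|$ and $\sup_J|\zeta^T(\hat v-v)|$ are $o_p(1)$.

We have $\log R_n(j)=-n\varphi(2j/n-1)$, where $\varphi'=\operatorname{artanh}$ and $|\varphi'(z)-z|\le|z|^3$ for $|z|\le1/2$. Also $2N_k(\mu)/n_k-1=(\hat v_k-\zeta_k)/\sqrt{n_k}$, which is $o_p(1)$ uniformly in $k$ and $\mu\in J$. So, with probability tending to one and uniformly on $J$,
\begin{multline*}
\Big|\sum_k\log\frac{R_{n_k}(N_k(\mu))}{R_{n_k}(N_k(\mu_0))}-\zeta^T\hat v+\frac{\|\hat v\|^2}2\Big|\\
\le\sum_k\frac{|\hat v_k|(|\zeta_k|+|\hat v_k|)^3}{n_k}=O_p(\ep).
\end{multline*}
The same argument applies for $\mu\le\mu_0$. Together with (C3) and Step 1, this proves (\ref{loc}).

The function $\log\{(n-x)/x\}$ is decreasing, and its derivative is at most $6/n$ in absolute value on $[n/4,3n/4]$. Hence $\rho_n(a,b)\le R_n(b)/R_n(a)$ whenever $0<a<n$. For $a,b\in[n/4,3n/4]$, their logarithms differ by at most $6|b-a|/n$. Summed over the samples, these differences are at most $3\|\hat v\|\sqrt\ep$. So (\ref{loc}) also holds with $\log\Lambda(\theta,\theta_0)$ in place of $\ell(\theta)-\ell(\theta_0)$. With probability tending to one, the former is at most the latter for all $\theta$.

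\medskip\noindent\textbf{Step 3: localization.} Write $\ell(\theta)-\ell(\theta_0)=a_0(\theta)+a(m(\theta))$, where $a_0$ is the parametric part. Apply (\ref{Wplus}) and (\ref{far}) with no primary sample and with $\mu\in\mathbb R$ as the parameter. Since $\|v(\mu)\|$ is monotone on each side of $\mu_0$, they give $\sup a=O_p(1)$ and
\[
P\Big\{\sup_{\|v(\mu)\|>r}a(\mu)>-t\Big\}\le2e^t(e^{-r^2/8}+6\sqrt\ep).
\]
By (C3), $\sup a_0=O_p(1)$. If $\|\gamma\|>2r$, then $\|u\|>r$ or $\|v\|>r$. Using (C3) again, we obtain
\begin{equation}\label{tight}
\lim_{r\to\infty}\limsup P\Big\{\sup_{\|\gamma(\theta)\|>r}\ell(\theta)-\ell(\theta_0)>-1\Big\}=0 .
\end{equation}
By Step 2, the same holds for $\log\Lambda$.

We need the analogue for $\cG$, uniformly in $K$. For $\mu_0\le\mu\le\mu'$, the vectors $v(\mu)$ and $v(\mu')-v(\mu)$ have nonnegative coordinates, so
\[
\|v(\mu')-v(\mu)\|^2\le\|v(\mu')\|^2-\|v(\mu)\|^2 .
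\]
The points $v(\mu)$ of norm at most $r$ can thus be split into $2(r^2/\delta^2+1)$ or fewer sets of diameter at most $\delta$. Consequently, for $\delta\le r$, the set $\Gamma_r=\{x\in\Gamma:\|x\|\le r\}$ can be split into at most $(C_pr/\delta)^{p+2}$ such sets, where $C_p$ depends only on $p$. Dudley's entropy bound gives $E\sup_{\Gamma_r}Z^Tx\le C_p'r$, and this supremum is nonnegative because $0\in\Gamma_r$. For $r\ge2$, Markov's inequality on dyadic shells gives
\begin{equation}\label{tightG}
P\Big\{\sup_{\Gamma\setminus\Gamma_r}\cG>-1\Big\}\le\sum_{j\ge0}\frac{C_p'2^{j+1}r}{4^jr^2/2-1}=O(1/r).
\end{equation}

\medskip\noindent\textbf{Step 4: conclusion.} The maximum of $\cG$ on $\Gamma$ is attained at $\Pi(Z)$ and equals $(\|Z\|^2-\|Z-\Pi(Z)\|^2)/2$. So (\ref{loc}), (\ref{tight}) and (\ref{tightG}) prove the claims on $W$ and $\tW$. They also show that $\|\gamma(\hat\theta)\|$ and $\|\Pi(Z)\|$ are $O_p(1)$, and that $\cG(\gamma(\hat\theta))\ge\max_\Gamma\cG-o_p(1)$.

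It remains to show that near-maximizers of $\cG$ are close together. Split $\Gamma_r$ into at most $N=N(p,r,\delta)$ cells of diameter at most $\delta/4$. Consider two cells $B,B'$ that contain points $x,x'$ with $\|x-x'\|\ge\delta$, and let $e=(x-x')/\|x-x'\|$. Then $e^T(y-y')\ge\delta/2$ for all $y\in B$ and $y'\in B'$. Adding $te$ to $Z$, with $t>0$, therefore raises $\sup_B\cG-\sup_{B'}\cG$ by at least $t\delta/2$. Conditioning on the component of $Z$ orthogonal to $e$, we get
\[
P\Big(\big|\sup_B\cG-\sup_{B'}\cG\big|\le\kappa\Big)\le2\kappa/\delta .
\]
So the probability that two points of $\Gamma_r$ at distance at least $\delta$ both come within $\kappa$ of the maximum is at most $2N^2\kappa/\delta$. Letting $\kappa\to0$ and then $r\to\infty$ proves $\|\gamma(\hat\theta)-\Pi(Z)\|=o_p(1)$.

In the special case, $\gamma(\theta_0+t/\sqrt n)=At+o(1)$ uniformly for bounded $t$, where $A$ is a fixed matrix with $A^TA=S$. Hence $\hat t=\sqrt n(\hat\theta-\theta_0)$ is $O_p(1)$ and maximizes $Z^TAt-t^TSt/2$ up to $o_p(1)$. It follows that $\hat t=S^{-1}A^TZ+o_p(1)$ and $W=Z^TAS^{-1}A^TZ+o_p(1)$. \hfill$\square$

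\subsection*{Proof of Theorem \ref{t3}}

(a) The law $\Bin(n,1/2)$ is admissible, with $H(j)=n2^{-n}\binom{n-1}{j-1}$. When $N_k$ rises from $j-1$ to $j$, $L_k$ is multiplied by
\[
H(n_k-j)/H(n_k-j+1)=(n_k-j)/j .
\]
By (\ref{rep}), the process $\cL$ of Lemma \ref{l2} is therefore exactly $\Lambda(\cdot,\theta_0)$. Take $\theta_1=\theta_0$ and $\lambda=e^{c/2}$, and note that $\tW=\max(\tW_+,\tW_-)$.

(b) Let $\theta_1\ge\theta_0$, and let $\nu'$ be the mass function of $\Bin(n-1,1/2)$. Its density with respect to $\Bin(n,1/2)$ at $j$ is $1-z$, where $z=2j/n-1$. Since $\sqrt{1-z}\ge1-z/2-z^2/2$, the affinity is at least $1-1/(2n)$. Giving every $M_k(0)$ the law $\Bin(n_k-1,1/2)$ thus defines a law $P'$ within $\sqrt\ep$ of $P$ in total variation.

Consider one sample and drop the index $k$. Put $s=s(m(\theta_1))$, $v=v(m(\theta_1))$ and $q=1-v/\sqrt n$. Under $P'$, its factor in $\Lambda(\theta_0,\theta_1)$ is $\rho=\nu'(M(0))/\nu'(M(s))$. We have $\sum_{a<n}p_s(a,b)\le\min(1/q,n)$ and $M(s)\sim\Bin(n-1,q/2)$. The Cauchy--Schwarz inequality in $a$ and (\ref{bern}) give
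\begin{align*}
E'\rho^{-1/2}&=\sum_{b\le a<n}\sqrt{\nu'(a)p_s(a,b)}\sqrt{\nu'(b)p_s(a,b)}\\
&\le\min(1/q,n)^{1/2}\exp\{-(n-1)v^2/(8n)\}.
\end{align*}
If $q\ge1/2$, the logarithm of this bound is at most $9v/(8\sqrt n)-v^2/8\le6/n-v^2/16$. If $q<1/2$, then $v^2>n/4$, and the logarithm is at most
\[
\tfrac12\log n+\tfrac18-n/64-v^2/16\le C/n-v^2/16
\]
for an absolute constant $C\ge6$. The primary sample contributes the factor $\{1-h^2(\theta_1)\}^{n_0}$. Hence $E'\Lambda(\theta_0,\theta_1)^{-1/2}\le e^{-D(\theta_1)/2+C\ep}$. Since $\theta_1\in C_\alpha$ implies $\Lambda(\theta_0,\theta_1)<2/\alpha$, Markov's inequality proves (b).

(c) This follows from (\ref{Wplus}) and its mirror image.

(d) We have $\tW\le W_0+W_Y$, where
\[
W_Y=2\sup_{\mu\in\mathbb R}\sum_k\log\rho_{n_k}\{N_k(\mu_0),N_k(\mu)\}
\]
is independent of $W_0$. Part (a) with no primary sample gives
\[
P(W_Y\ge c)\le\min(1,2e^{-c/2})=P(\chi_2^2+2\log2\ge c).
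\]
This proves (d). \hfill$\square$

\subsection*{Proof of Theorem \ref{t4}}

Take $\theta_0=0$, so that $u=\sqrt{n_0}\,\theta$, and put $\sigma=K^{-1/4}$. Choose symmetric, absolutely continuous $F_k$ such that
\[
v_k(\theta)=\sigma\min\{1,(K^2u-k+1)_+\}\qquad\text{for }0\le u\le1/K .
\]
This is possible because $\sigma\le\sqrt{n_k}$. The coordinates of $v$ thus rise from $0$ to $\sigma$ one after another.

Write the last $K$ coordinates of $Z$ as $\{B(k\sigma^2)-B((k-1)\sigma^2)\}/\sigma$ for a standard Brownian motion $B$, and put $t=\sigma^2K^2|u|$. For $|u|\le1/K$ we have $\|v\|^2=t+O(\sigma^2)$. The inner product of these coordinates with $v$ is $\operatorname{sign}(u)$ times the value at $t$ of the linear interpolant of $B$ on the grid of mesh $\sigma^2$. For $|u|>1/K$ we have $\|v\|^2\ge\sqrt K\to\infty$. Hence, uniformly on $\|\gamma(\theta)\|\le r$,
\[
\cG(\gamma(\theta))=\operatorname{sign}(u)B(t)-t/2+o_p(1).
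\]
By (\ref{loc}), (\ref{tight}) and their versions for $\Lambda$, both $(W_+,W)$ and $(\tW_+,\tW)$ converge in distribution to
\[
\Big(\sup_{t\ge0}\{2B(t)-t\},\ \sup_{t\ge0}\{2|B(t)|-t\}\Big).
\]
Doob (1949) showed that, for $a,b>0$,
\begin{align*}
P\big[\sup_t\{B(t)-at\}\ge b\big]&=e^{-2ab},\\
P\big[\sup_t\{|B(t)|-at\}\ge b\big]&=2\sum_{j\ge1}(-1)^{j-1}e^{-2j^2ab}.
\end{align*}
Take $a=1/2$ and $b=c/2$. Finally, replace each $F_k$ by a law with a smooth, positive, symmetric density within $1/(K^2n_k)$ of it in total variation. This changes the law of the data by at most $1/K$, so the limits are unaffected. \hfill$\square$

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, I. and Mikusheva, A. (2016). Conditional inference with a functional nuisance parameter. \emph{Econometrica} 84, 1571--1612.

Bretagnolle, J. and Massart, P. (1989). Hungarian constructions from the nonasymptotic viewpoint. \emph{Ann. Probab.} 17, 239--256.

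Chen, X. (2010). New probabilistic inequalities from monotone likelihood ratio property. arXiv:1010.3682.

Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25, 573--578.

Chernozhukov, V., Hansen, C. and Jansson, M. (2009). Finite sample inference for quantile regression models. \emph{J. Econometrics} 152, 93--103.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Doob, J. L. (1949). Heuristic approach to the Kolmogorov--Smirnov theorems. \emph{Ann. Math. Statist.} 20, 393--403.

Hansen, B. E. (2000). Sample splitting and threshold estimation. \emph{Econometrica} 68, 575--603.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2018). Hybrid combinations of parametric and empirical likelihoods. \emph{Statist. Sinica} 28, 2389--2407.

Jeffreys, H. (1961). \emph{Theory of Probability}, 3rd ed. Oxford University Press.

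Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.} 26, 755--770.

Liang, H. and Chen, J. (2023). Global consistency of empirical likelihood. arXiv:2303.16410.

Molanes Lopez, E. M., Van Keilegom, I. and Veraverbeke, N. (2009). Empirical likelihood for non-smooth criterion functions. \emph{Scand. J. Statist.} 36, 413--432.

Newman, C. M. and Wright, A. L. (1982). Associated random variables and martingale inequalities. \emph{Z. Wahrsch. Verw. Gebiete} 59, 361--371.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.

Parente, P. M. D. C. and Smith, R. J. (2011). GEL methods for nonsmooth moment indicators. \emph{Econometric Theory} 27, 74--113.

Qin, J. (2000). Combining parametric and empirical likelihoods. \emph{Biometrika} 87, 484--490.

Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. \emph{Ann. Statist.} 22, 300--325.

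Robbins, H. (1955). A remark on Stirling's formula. \emph{Amer. Math. Monthly} 62, 26--29.

Stock, J. H. and Wright, J. H. (2000). GMM with weak identification. \emph{Econometrica} 68, 1055--1096.

Wang, H.-H., Wu, Y., Fu, Y. and Wang, X. (2012). Data fusion using robust empirical likelihood inference. arXiv:1210.0773.

\endgroup
\end{document}
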